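# Can Tractable Optimism Match Posterior Sampling in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Osband and Van Roy (2017a) suggested that optimism can equal the statistical efficiency of posterior sampling for reinforcement learning (PSRL) only at a prohibitive computational cost. We prove this and determine the size of the gap. We construct finite-horizon Markov decision processes with $S$ states and two actions on which PSRL runs in polynomial time and has regret $\tilde O(\sqrt T)$. An optimistic algorithm with unlimited computation does equally well. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time optimistic algorithm has regret at least $S^{1/2-\epsilon}\sqrt T$ on infinitely many of them, whatever the shape of its confidence sets. The separation holds for both Bayesian and worst-case regret, and the exponent $1/2$ is best possible.

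## 1 Introduction

An agent in an unknown Markov decision process (MDP) has to decide which uncertainties are worth resolving. Two principles dominate the theory. Under *optimism in the face of uncertainty* (OFU), the agent plans for the best model that the data have not excluded (Jaksch et al., 2010). Under *posterior sampling*, it plans for one model drawn from its posterior (Thompson, 1933; Strens, 2000; Osband et al., 2013).

Osband and Van Roy (2017a) gave a geometric explanation for the empirical advantage of PSRL. Practical OFU algorithms treat each state separately, so their confidence sets are rectangles. A rectangle can overstate the uncertainty in a value by a factor $\sqrt S$. They expected that sets which couple the states would remove this loss, but that any such algorithm would be intractable. Their evidence came from linear bandits, and they left the question for finite MDPs open.

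Later work showed that the two principles tie over the class of *all* finite MDPs. Tractable optimism attains the minimax rate (Azar et al., 2017), and PSRL attains its leading order in Bayesian regret under any prior (Goo and Hong, 2026). These results do not settle the question. Their rates grow as $\sqrt S$, while the proposed advantage of sampling appears in problems where that factor is avoidable.

We show that in such problems tractable optimism can be forced to pay the whole factor, up to $S^\epsilon$. The lower bound places no restriction on the confidence sets, the memory or the planning method of the algorithm. On the same problems, PSRL avoids the factor in polynomial time, and OFU avoids it given unlimited time. The difficulty therefore arises only when optimism and tractability are required together.

The reason is that an optimistic agent cannot settle on an action until it has *certified* that nothing better exists. We build an option that is never optimal, for any value of the unknown parameters, but for which this fact is hard to certify. PSRL ignores the option because no sample recommends it. A tractable optimistic agent has to keep gathering data.

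## 2 Problem formulation

A *problem* consists of a finite-horizon MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state, together with a number of episodes $K$. We write $T=KH$. The agent is given the transition table. It is also given all rewards except those at $N$ designated *reward states*.

A visit to reward state $\ell$ pays $\theta_\ell$ plus independent standard Gaussian noise. The agent knows only that
$$\theta\in\Theta=[-\beta,\beta]^N,$$
where $\beta\le1$ is part of the problem. Known transitions with Gaussian reward noise is one of the settings in which Osband and Van Roy (2017a, Section 4.1) illustrate the looseness of rectangles.

Let $V_\mu(\theta)$ be the value of a deterministic policy $\mu$, and let $V_*(\theta)=\max_\mu V_\mu(\theta)$. An algorithm, which may be randomized, selects a policy $\mu_k$ before each episode. Its regret is
$$\mathrm{Regret}(T,\theta)=\sum_{k=1}^K\big(V_*(\theta)-V_{\mu_k}(\theta)\big).$$
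Its *Bayesian regret* is the expected regret when $\theta$ is drawn from a prior $\phi$. Its *worst-case regret* is the supremum of the expected regret over $\Theta$. The *minimax regret* of a problem is the infimum of the worst-case regret over all algorithms.

An algorithm is *tractable* if its total running time is polynomial in $K$ and the size of the problem. As usual, real numbers are read and sampled to polynomially many bits. The notation $\tilde O$ hides powers of $\log(ST)$.

### 2.1 Relating this question to earlier results

Exact optimization over an ellipsoid is NP-hard in linear bandits (Dani et al., 2008), and so is robust policy evaluation over non-rectangular sets of transitions (Wiesemann et al., 2013). Gast et al. (2021) compare the scalability of PSRL with that of UCRL2-style methods in Markovian bandits. Results of this kind concern particular optimization problems or forms of algorithm. They leave open whether another confidence set, or an approximate planner, could give the same regret.

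A second line of work shows that optimism can be *statistically* suboptimal on individual instances (Lattimore and Szepesvári, 2017; Simchowitz and Jamieson, 2019; Dann et al., 2021). In our problems optimism is minimax optimal up to logarithms, and its only obstacle is computation.

Boone and Maillard (2025) establish computational hardness for the asymptotic instance-dependent regret lower bound. Our result concerns the regret of algorithms over polynomially many episodes, measured against a benchmark that a tractable algorithm attains.

## 3 Optimism as certification

We compare two schemes.

> **Algorithm 1 (OFU).** Before episode $k$, build a confidence set $\Theta_k$ from the data. Choose $(\mu_k,\theta_k)$ to maximize $V_\mu(\theta')$ over policies $\mu$ and $\theta'\in\Theta_k$. Follow $\mu_k$.

> **Algorithm 2 (PSRL).** Before episode $k$, draw $\theta_k$ from the posterior. Follow a policy $\mu_k$ that is optimal for $\theta_k$.

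### 3.1 What counts as optimistic

Our lower bound uses only one feature of Algorithm 1, namely that it produces upper bounds on the optimal value. Dann et al. (2019) use such bounds as part of their policy certificates.

**Definition 1 (Optimistic algorithm).** An algorithm is *optimistic* on a family of problems if it outputs a number $U_k$ with each policy $\mu_k$ and, for every problem in the family and every $\theta\in\Theta$,
$$\mathbb P_\theta\big(U_k\ge V_*(\theta)\text{ for all }k\le K\big)\ge 3/4 .$$
It is *proper* if $U_k\le\sup_{\theta'\in\mathbb R^N}V_{\mu_k}(\theta')$ in every episode.

Algorithm 1 is optimistic and proper, with $U_k=V_{\mu_k}(\theta_k)$, for any sets $\Theta_k\subseteq\mathbb R^N$ with simultaneous coverage $3/4$. This includes methods that add valid bonuses to the unknown rewards.

Properness only forbids inflating the value of a policy whose value is known exactly. Some such condition is needed, since otherwise any algorithm could report $U_k=\infty$. For improper algorithms we bound the *certified regret*
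$$\sum_{k=1}^K\big(U_k-V_{\mu_k}(\theta)\big)_+ ,$$
which is the quantity that the standard analysis of optimism controls.

### 3.2 What PSRL can do and tractable OFU cannot

**Theorem 1 (Tractable optimism loses $\sqrt S$).** Fix $\epsilon\in(0,1/2)$ and an integer $a\ge1$. There is a polynomial-time constructible family $\mathcal F$ of problems with
$$A=2,\qquad H=O(\log^2S),\qquad N\ge S^{1-\epsilon},\qquad K=N^a,$$
and a subfamily $\mathcal F_0$, for which the following hold.

1. **Sampling.** On every problem in $\mathcal F_0$, PSRL has Bayesian regret $\tilde O(\sqrt T)$ for every prior on $\Theta$. With a suitable i.i.d. Gaussian prior, it is tractable and has worst-case regret $\tilde O(\sqrt T)$.

2. **Unrestricted optimism.** There is a proper algorithm, optimistic on $\mathcal F$, with worst-case regret $\tilde O(\sqrt T)$ on every problem in $\mathcal F_0$.

3. **Tractable optimism.** Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\phi$ make the $\theta_\ell$ independent and uniform on $[-\beta,\beta/2]$. Every tractable proper algorithm that is optimistic on $\mathcal F$ has Bayesian regret, and hence worst-case regret, at least
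$$S^{1/2-\epsilon}\sqrt T$$
on infinitely many problems in $\mathcal F_0$. Without properness, the same bound holds for the expected certified regret.

4. **Learning itself is tractable.** On every problem in $\mathcal F$, the worst-case regret of PSRL with the Gaussian prior is at most $S^\epsilon$ times the minimax regret of that problem.

Each episode of these problems visits at most one reward state. OFU with a separate interval for each $\theta_\ell$ therefore has regret $O(\sqrt{NK\log K})$, by the usual pigeonhole argument (Jaksch et al., 2010). So the exponent in part 3 cannot be raised.

| PSRL | Unrestricted OFU | Rectangular OFU | Any tractable OFU |
|:-:|:-:|:-:|:-:|
| $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt{ST})$ | $\ge S^{1/2-\epsilon}\sqrt T$ |

*Table 1: Regret on $\mathcal F_0$. The last entry holds infinitely often unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

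Section 4 constructs the problems and Section 5 proves the theorem.

## 4 An option that is hard to rule out

Start with a choice between two options. STOP pays zero. DRAW moves to a uniformly random reward state, as in Figure 1 of Osband and Van Roy (2017a), and has value $\bar\theta=N^{-1}\sum_\ell\theta_\ell$. This is a two-armed bandit for every $N$.

We add a third option, MAZE. It pays a small bonus and lets the agent steer toward reward states of its choice, but it charges a toll $\beta$ for reaching one. It can be profitable only if the agent is able to stay among states whose means are close to $\beta$. If most means are close to $\beta$, then DRAW is better. So MAZE matters only if the agent can avoid a substantial fraction of the reward states. We make this depend on the satisfiability of a formula.

A *maze* is an acyclic controlled Markov chain with two actions and one entrance. Its terminal outcomes are *pass*, *fail* and $N$ *exits*.

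**Lemma 1 (Maze).** Let $1/\xi$ be a positive integer. From a 3-CNF formula $\psi$ one can construct in polynomial time a maze with $N$ exits, at most $N^{1+\xi}$ states and paths of length $O(\log^2N)$. Here $N$ is a power of four and $\gamma=N^{-\xi}$ is a power of $1/2$. The maze has the following properties.

(a) Every policy fails or exits with probability at least $\gamma$.

(b) If $\psi$ is satisfiable, there is a random set $W$ of at most $1/\gamma$ exits that contains each exit with probability at most $1/(\gamma N)$. For every realization of $W$, some policy never fails and never uses an exit outside $W$.

(c) If $\psi$ is unsatisfiable and $B$ is any set of at least $N/4$ exits, every policy fails or exits in $B$ with probability at least $\gamma$.

This lemma is related to the minimum monotone satisfying assignment problem. Dinur and Safra (2004) proved NP-hardness of approximating that problem within almost polynomial factors, and Charikar et al. (2016) obtained polynomial factors from an average-case conjecture. Umans (1999) used dispersers to obtain polynomial factors for monotone functions given by general circuits. We need a polynomial gap inside a controlled Markov chain, together with the probability bound $\gamma$, so we give a direct construction.

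### 4.1 From a formula to a room

Set
$$r=42/\xi,\qquad \eta=\frac1{4r},\qquad c=\Big\lceil\frac{2+\log_2(64r)}{\xi}\Big\rceil .$$
By padding, we may assume that $\psi$ has $n$ variables and $n$ clauses, where $n$ is a power of two larger than any constant we need. Let
$$Q=n^c,\qquad \mathcal D=\mathbb F_2^{\,c\log_2n},\qquad \mathcal Y=\mathbb F_2^{\,6c\log_2n}.$$
We call the $Q$ elements of $\mathcal D$ *doors*.

**Lemma 2 (Hashing to doors).** In time polynomial in $n$ one can construct at most $n^4$ pairs $(E_j,G_j)$, with $E_j:\mathbb F_2^n\to\mathcal Y$ linear and $G_j:\mathcal Y\to\mathcal D$, such that the maps $h_j=G_j\circ E_j$ have the following property. For every $B\subseteq\mathcal D$ with $|B|\ge\eta Q$, fewer than $Q^2$ vectors $u$ satisfy
$$\mathbb P_j\big(h_j(u)\in B\big)<\eta/2,$$
where $j$ is uniform.

Appendix A derives this from two theorems of Guruswami et al. (2009).

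Let $\mathbb K$ be the field with $Q^9$ elements. For $z\in\mathbb K$, define the $\mathbb F_2$-linear *fingerprint* $F_z(u)=\sum_{i=1}^nu_iz^{i-1}$. Let $C_i:\mathbb F_2^n\to\mathbb F_2^3\subseteq\mathcal Y$ read off the three variables of clause $i$.

For a dyadic interval $I\subseteq\{1,\dots,n\}$, let $I_0$ and $I_1$ be its halves and let $\mathbb F_2^I$ be the set of vectors supported on $I$. A *position* is a tuple $(I,t,\Lambda,y)$, where $t\in\mathbb K$, $y\in\mathcal Y$ and $\Lambda$ is one of the maps $C_i$ or $E_j$. A vector $u\in\mathbb F_2^I$ *matches* this position if $F_z(u)=t$ and $\Lambda(u)=y$.

A *room* is the following process. All random draws are uniform and are seen by the agent.

1. The agent chooses a shift $x\in\mathcal D$. Then $z\in\mathbb K$ is drawn, and the agent chooses $t\in\mathbb K$.
2. A clause $i$ is drawn and the agent chooses $y\in\mathbb F_2^3$. It fails if $y$ violates the clause. Otherwise the position is $(\{1,\dots,n\},t,C_i,y)$.
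3. While $|I|>1$, the following two stages are repeated.
   - *Audit.* This stage occurs with probability $1/2$. An index $j$ is drawn and the agent chooses $y'\in\mathcal Y$. With probability $1/2$ the agent then leaves the room by door $G_j(y')+x$. Otherwise $(\Lambda,y)$ is replaced by $(E_j,y')$.
   - *Split.* The agent writes $(t,y)=(t_0,y_0)+(t_1,y_1)$. A bit $e$ is drawn, and the position becomes $(I_e,t_e,\Lambda,y_e)$.
4. When $|I|=1$, the agent passes if some vector matches the position, and fails otherwise.

A room is a public-coin interactive proof whose verifier has logarithmic memory (Condon, 1991). The recursive reduction of claims follows the sum-check method of Lund et al. (1992). The use of a random evaluation to single out one member of a short list appears in Guruswami (2003) and Ben-Sasson et al. (2020).

We implement each choice one bit at a time, so two actions suffice. A state records the current stage, the tuple $(x,z,I,t,\Lambda,y)$ and a partial choice of $(j,y')$ or $(t_0,y_0)$. A room therefore has $O(n^5Q^{40})\le Q^{41}$ states, and its paths have length $O(\log^2n)$.

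**Lemma 3 (One room).** If $\psi$ is satisfiable, there is a set $W_0$ of at most $n^5$ doors such that, for every shift $x$, some policy never fails and uses only doors in $W_0+x$.

If $\psi$ is unsatisfiable and $B$ is a set of at least $\eta Q$ doors, then every strategy, even a history-dependent one, fails or leaves by a door in $B$ with probability at least
$$\gamma_0=\frac1{2n}\Big(\frac\eta{16}\Big)^{\log_2n}.$$

*Proof.* Suppose $u^*$ satisfies $\psi$, and let $u_I^*$ be $u^*$ with the coordinates outside $I$ set to zero. By linearity, the agent can answer so that $u^*_I$ always matches the position. It then never fails. It uses only doors in $W_0+x$, where $W_0$ consists of the values $h_j(u_I^*)$ over all $j$ and all dyadic $I$ with $|I|>1$. There are at most $n^5$ such values.

Now suppose $\psi$ is unsatisfiable. Say that the agent *loses* if it fails or leaves by a door in $B$. Fix its shift $x$ and define
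$$\mathcal L=\big\{u:\mathbb P_j(h_j(u)+x\in B)<\eta/2\big\}\cup\big\{u:u\text{ has at most one nonzero entry}\big\}.$$
Lemma 2, applied to $B+x$, gives $|\mathcal L|\le2Q^2$. Hence $|\mathcal L+\mathcal L|\le4Q^4$. Two distinct vectors have the same fingerprint for fewer than $n$ values of $z$. So $F_z$ is injective on $\mathcal L+\mathcal L$ with probability at least $1-8n/Q\ge1/2$. Fix such a $z$. Since $0\in\mathcal L$, the map $F_z$ is also injective on $\mathcal L$.

Call a position *false* if no vector in $\mathcal L\cap\mathbb F_2^I$ matches it. We claim that from a false position with $|I|=2^d$, at the start of an iteration or at step 4, the agent loses with probability at least $p_d=(\eta/16)^d$.

For $d=0$ we have $\mathbb F_2^I\subseteq\mathcal L$, so the agent fails. For $d\ge1$, put
$$\mathcal L_I=(\mathcal L\cap\mathbb F_2^{I_0})+(\mathcal L\cap\mathbb F_2^{I_1}).$$
Suppose a split begins at a position that no vector in $\mathcal L_I$ matches. By linearity, at least one of the two resulting positions is false. By induction, the agent then loses with probability at least $p_{d-1}/2$. We apply this observation in two cases.

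- *No vector in $\mathcal L_I$ matches the current position.* With probability $1/2$ there is no audit. So the agent loses with probability at least $p_{d-1}/4\ge p_d$.

- *Some $u\in\mathcal L_I$ matches it.* The position is false, so $u\notin\mathcal L$. With probability at least $\eta/4$ there is therefore an audit with $h_j(u)+x\in B$. If the agent answers $y'=E_j(u)$, it leaves by a door in $B$ with probability $1/2$. If it answers anything else, then with probability $1/2$ the split begins at $(I,t,E_j,y')$. No vector in $\mathcal L_I$ matches this position, because $u$ is the only one with fingerprint $t$. For either answer the agent loses with conditional probability at least $p_{d-1}/4$. The total is at least $(\eta/4)(p_{d-1}/4)=p_d$.

This proves the claim. After step 1, at most one vector in $\mathcal L$ has fingerprint $t$, and any such vector violates some clause. So with probability at least $1/n$, step 2 ends in failure or in a false position. Multiplying $1/2$, $1/n$ and $p_{\log_2n}$ gives $\gamma_0$. ∎

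### 4.2 From a room to a maze

A room has many more states than doors. Composing rooms makes this overhead small.

*Proof of Lemma 1.* Take a complete $Q$-ary tree of depth $r$. Place a copy of the room at each internal node, with its doors leading to the children of that node. The $N=Q^r$ leaves are the exits, and passing or failing in any room ends the maze. The number of states is at most $2Q^{r-1}Q^{41}+N+2\le Q^{r+42}=N^{1+\xi}$. Our choice of $c$ gives
$$\gamma_0^r\ge n^{-(2+\log_2(64r))r}\ge\gamma\qquad\text{and}\qquad n^{5r}\le1/\gamma .$$

For (a), an agent that has not already failed leaves a room in the first iteration with probability $1/4$. So it fails or exits with probability at least $4^{-r}\ge\gamma$.

For (b), draw independent uniform shifts $x_1,\dots,x_r$ and let $W=(W_0+x_1)\times\dots\times(W_0+x_r)$. Each exit lies in $W$ with probability $|W_0|^r/N\le1/(\gamma N)$. The required policy follows Lemma 3 with shift $x_i$ at level $i$.

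For (c), mark the exits in $B$. Working upward, mark a room if at least a fraction $\eta$ of its children are marked. From one level to the level above, the marked fraction falls by strictly less than $\eta$. It starts at $1/4=r\eta$ or more, so the root is marked. By Lemma 3, an agent in a marked room fails or moves to a marked child with probability at least $\gamma_0$. It therefore fails or exits in $B$ with probability at least $\gamma_0^r$. ∎

### 4.3 From a maze to a learning problem

Choose $\xi\le\epsilon/4$ and set
$$K=N^a,\qquad \beta=\sqrt{N/K},\qquad g=\gamma\beta/8 .$$
In the problem $\mathcal P_\psi$, the agent first selects one of three options by two binary choices.

- STOP leads to an absorbing state.
- DRAW leads to a uniformly random reward state.
- MAZE pays $g$ and leads to the entrance of the maze. Failing pays $-\beta$. Exit $\ell$ pays $-\beta$ and leads to reward state $\ell$.

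The reward states, pass and fail all lead to the absorbing state. All other rewards are zero, and $H$ is the longest possible time to absorption. Then $N\le S\le2N^{1+\xi}$ and $H=O(\log^2S)$.

Let $\mathcal F$ consist of all the problems $\mathcal P_\psi$, each labeled by its formula. Let $\mathcal F_0$ consist of those for which $\psi$ is unsatisfiable.

A policy that selects MAZE has value
$$V_\mu(\theta)=g-\beta\,\mathbb P_\mu(\text{fail})-\sum_\ell(\beta-\theta_\ell)\,\mathbb P_\mu(\text{exit }\ell).\tag{1}$$
For $\theta\in\Theta$ this is at most $g$. All values lie in $[-2\beta,\beta]$, so the regret of an episode is at most $3\beta$.

**Lemma 4 (The maze is dominated).** Let $\psi$ be unsatisfiable and $\theta\in\Theta$. Then no optimal policy selects MAZE. If $\bar\theta\le\beta/8$, every policy that selects MAZE has value at most $-3g$.

*Proof.* If $\bar\theta>\beta/8$, then DRAW has value greater than $g$.

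Otherwise let $B=\{\ell:\theta_\ell\le\beta/2\}$. If $|B|<N/4$ we would have $\bar\theta>\frac34\cdot\frac\beta2-\frac14\beta=\frac\beta8$, so $|B|\ge N/4$. Lemma 1(c) and (1) now give $V_\mu(\theta)\le g-\gamma\beta/2=-3g$, which is less than the value of STOP. ∎

## 5 The price of tractability

### 5.1 Regret $\sqrt T$ by sampling or by unrestricted optimism

Let $m_k$ be the number of times DRAW was selected before episode $k$, and let $\hat y_k$ be the average reward in those episodes. Define
$$\Theta_k=\big\{\theta'\in\Theta:|\bar\theta'-\hat y_k|\le w(m_k)\big\},\qquad w(m)=4\sqrt{\log K/m},\tag{2}$$
with $\Theta_k=\Theta$ when $m_k=0$. If this set is empty, Algorithm 1 uses $\Theta$ instead.

Successive rewards from DRAW are i.i.d. with mean $\bar\theta$, and they are sub-Gaussian with variance proxy $1+\beta^2\le2$. A union bound over $m\le K$ gives, for every algorithm and every $\theta\in\Theta$,
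$$\mathbb P_\theta\big(\theta\notin\Theta_k\text{ for some }k\le K\big)\le2K^{-3}.\tag{3}$$
So Algorithm 1 with the sets (2) is proper and optimistic on all of $\mathcal F$.

**Lemma 5 (One coupled constraint suffices).** On $\mathcal F_0$, Algorithm 1 with the sets (2) has worst-case regret $O(\sqrt{K\log K})$. PSRL has Bayesian regret $O(\sqrt{K\log K})$ for every prior on $\Theta$.

*Proof.* In both algorithms $\mu_k$ is optimal for some $\theta_k\in\Theta$. By Lemma 4 it selects STOP or DRAW. Hence
$$V_*(\theta)-V_{\mu_k}(\theta)=\big[V_*(\theta)-V_*(\theta_k)\big]+\mathbf 1\{\mu_k\text{ selects DRAW}\}\,(\bar\theta_k-\bar\theta).$$
Summed over the episodes in which both $\theta$ and $\theta_k$ lie in $\Theta_k$, the last term contributes at most
$$2\beta+2\sum_{m=1}^Kw(m)\le2+16\sqrt{K\log K}.$$

For OFU, whenever $\theta\in\Theta_k$ we also have $\theta_k\in\Theta_k$, and the bracket is nonpositive.

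For PSRL we use the argument of Russo and Van Roy (2014) and Osband et al. (2013). Given the history, $\theta_k$ and $\theta$ have the same law. So the bracket has mean zero, and $\mathbb P(\theta_k\notin\Theta_k)=\mathbb P(\theta\notin\Theta_k)$.

In both cases (3) bounds the expected contribution of the remaining episodes by a constant. ∎

A Bayesian bound alone would leave open whether PSRL wins simply because its prior is correct. The next lemma removes that possibility.

**Lemma 6 (Worst-case regret of PSRL).** Let $L=\lceil6\log K\rceil$ and $\tau^2=\beta^2/(32L)$. On $\mathcal F_0$, PSRL with independent $\mathcal N(0,\tau^2)$ priors has expected regret $O(\sqrt K\log K)$ for every $\theta\in\Theta$.

The proof, in Appendix B, shows that the samples stay in $\Theta$ and that their average soon has the sign of $\bar\theta$. This algorithm needs only conjugate updates and one dynamic program per episode. Lemmas 5 and 6 prove parts 1 and 2 of Theorem 1.

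### 5.2 From $\sqrt T$ to $\sqrt{ST}$

Let $K_0=\gamma K/64$, which is an integer. When $\psi$ is satisfiable, a profitable route through the maze can stay hidden for $K_0$ episodes.

**Lemma 7 (A hidden route).** Let $\psi$ be satisfiable. For every algorithm and every $\theta\in\Theta$, there is $\theta'\in\Theta$ with $V_*(\theta')\ge g$ such that the laws of the first $K_0$ episodes under $\theta$ and $\theta'$, including all outputs of the algorithm, are within total variation distance $1/8$.

*Proof.* Let $\nu_\ell$ be the expected number of visits to reward state $\ell$ in these episodes under $\theta$. Then $\sum_\ell\nu_\ell\le K_0$. By Lemma 1(b), some realization of $W$ has $\sum_{\ell\in W}\nu_\ell\le K_0/(\gamma N)$.

Let $\theta'$ equal $\beta$ on $W$ and agree with $\theta$ elsewhere. By (1), the policy from Lemma 1(b) has value $g$ under $\theta'$. By the chain rule, the relative entropy between the two laws is
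$$\frac12\sum_{\ell\in W}\nu_\ell(\beta-\theta_\ell)^2\le\frac{2\beta^2K_0}{\gamma N}=\frac1{32}.$$
Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1, part 3.* Let $\Theta_-=\{\theta\in\Theta:\bar\theta\le-\beta/8\}$. We use only that $\phi$ can be sampled in polynomial time and that $\phi(\Theta_-)\ge1/4$. The prior in the theorem qualifies, because under it $\bar\theta$ is symmetric about $-\beta/4$.

Given a tractable optimistic algorithm, we test a formula $\psi$ as follows. Construct $\mathcal P_\psi$, draw $\theta$ from $\phi$ conditioned on $\Theta_-$, and simulate $K_0$ episodes. Accept if the event
$$\mathcal E=\{U_k\ge g/2\text{ for all }k\le K_0\}$$
occurs. This test runs in polynomial time, with $o(1)$ error from rejection sampling and finite precision.

Suppose $\psi$ is satisfiable. For each $\theta$, take $\theta'$ from Lemma 7. Optimism gives $\mathbb P_{\theta'}(\mathcal E)\ge3/4$, so $\mathbb P_\theta(\mathcal E)\ge5/8$.

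Suppose $\psi$ is unsatisfiable and $\theta\in\Theta_-$. By Lemma 4, $V_*(\theta)=0$ and every policy that does not select STOP has value at most $-g$. On $\mathcal E$, the certified regret is therefore at least $gK_0/2$. A proper algorithm cannot select STOP while reporting $U_k>0$, so on $\mathcal E$ its actual regret is also at least $gK_0/2$.

Put
$$R_0=\frac{gK_0}{32}=2^{-14}N^{1/2-2\xi}\sqrt K .$$
If the relevant regret has expectation at most $R_0$ under $\phi$, then Markov's inequality gives
$$\mathbb P(\mathcal E\mid\theta\in\Theta_-)\le\frac{4R_0}{gK_0/2}=\frac14 .$$
If this held for all but finitely many unsatisfiable formulas, the test would place 3-SAT in $\mathsf{BPP}$. So the expectation exceeds $R_0$ on infinitely many problems in $\mathcal F_0$.

Finally, $R_0\ge S^{1/2-\epsilon}\sqrt T$ for large $n$, because $S\le2N^{1+\xi}$, $\xi\le\epsilon/4$ and $H=O(\log^2S)$. ∎

Part 4 follows from Lemma 7 and standard two-point arguments, given in Appendix C. This completes the proof of Theorem 1.

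The proof uses only $U_k\ge V_*(\theta)-g/2$. It therefore also covers planners that miss the optimistic value by as much as $S^{1/2-\epsilon}/\sqrt K$ in every episode.

### 5.3 From ellipsoids to rectangles

The construction also answers the planning form of the question. For a center $\hat\theta\in\Theta$ and a radius $\rho$, let
$$U(\rho)=\max\big\{V_*(\theta):\theta\in\Theta,\ \|\theta-\hat\theta\|_2\le\rho\big\}.$$
If we replace the ball by its enclosing cube, one dynamic program gives a number in $[U(\rho),U(\sqrt S\rho)]$. No tractable method does substantially better.

**Theorem 2 (The rectangle is nearly the best tractable relaxation).** For every $\epsilon\in(0,1/2)$, it is NP-hard to compute a number in $[U(\rho),U(S^{1/2-\epsilon}\rho)]$, even when $A=2$, $H=O(\log^2S)$ and $\beta=1$.

*Proof.* Use $\mathcal P_\psi$ with $a=1$, center $\hat\theta=-\mathbf 1$ and radius $\rho=2N^{\xi/2}$.

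If $\psi$ is satisfiable, raising the coordinates in $W$ to $1$ moves a distance at most $\rho$. So $U(\rho)\ge g$.

If $\psi$ is unsatisfiable, every $\theta\in\Theta$ within distance $\sqrt N$ of $\hat\theta$ has $\bar\theta\le0$. So $U(\sqrt N)=0$ by Lemma 4. For large $n$ we have $S^{1/2-\epsilon}\rho\le\sqrt N$, and the number therefore decides satisfiability. ∎

### 5.4 Which assumptions are needed

**The complexity assumption is necessary.** If $\mathsf{NP}\subseteq\mathsf{BPP}$, an algorithm can decide $\psi$ with error probability $1/K$. If $\psi$ is satisfiable, it runs rectangular OFU. Otherwise it runs Algorithm 1 with the sets (2), where Lemma 4 reduces planning to a comparison of STOP and DRAW. Hence a tractable proper algorithm that is optimistic on $\mathcal F$ can have regret $\tilde O(\sqrt T)$ on $\mathcal F_0$ *if and only if* $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Coverage must hold for each $\theta$.** This is the usual requirement for OFU, and it is the one in Theorem 1 of Osband and Van Roy (2017a). If coverage is required only on average under the prior, one can draw $4K$ posterior samples per episode and plan for the one with the largest optimal value. By exchangeability, that value is at least $V_*(\theta)$ in all episodes with probability at least $3/4$. The proof of Lemma 5, with a union bound over the samples, gives Bayesian regret $\tilde O(\sqrt T)$ on $\mathcal F_0$.

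**The bounded range matters.** For $a=1$ the range of the means is $[-1,1]$. For larger $a$ it is tuned to $K$, as gaps usually are in minimax lower bounds. Without any range constraint, the exponent in Theorem 2 would be at most $1/4$. Indeed, the optimistic bonus of a policy is then $\rho\|d\|_2$, where $d\ge0$ lists its expected visits to the reward states, and
$$\|d\|_2\le\tfrac12\big(N^{-1/4}\|d\|_1+N^{1/4}\|d\|_\infty\big)\le N^{1/4}\|d\|_2 .$$
The middle expression is a maximum of $N$ linear functions of $d$, so it can be optimized with $N$ dynamic programs.

## 6 Conclusion

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the tension that Osband and Van Roy described is real in finite MDPs, and it can cost essentially the full factor $\sqrt S$ suggested by their geometric picture. One coupled constraint is enough for optimism to match PSRL on our problems, but no tractable optimistic algorithm does so.

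PSRL benefits from a problem being easy whether or not anyone can prove that it is. An optimistic algorithm benefits only to the extent that it can verify this while it runs. Our problems are designed to make that verification hard, and we do not claim that typical MDPs behave in the same way. It would be useful to know which natural classes of MDPs admit efficient verification, and whether the factor $S^{1/4}$ is optimal for ellipsoids without a range constraint.

---

# APPENDICES

## A Proof of Lemma 2

We use two results of Guruswami et al. (2009).

**Expansion (their Theorem 3.3).** Let $p$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $h$ and $m$ be positive integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, and $\alpha\in\mathbb F_q$, put
$$\Gamma(f,\alpha)=\big(\alpha,\ f(\alpha),\ (f^h\bmod p)(\alpha),\ \dots,\ (f^{h^{m-1}}\bmod p)(\alpha)\big).$$
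As $f$ ranges over any set of $k\le h^m$ such polynomials and $\alpha$ ranges over $\mathbb F_q$, the map $\Gamma$ takes at least $k\,(q-(n-1)(h-1)m)$ distinct values.

**Extraction (their Theorem 1.5).** For positive integers $k\le b$ and $\delta>0$, there is a polynomial-time map $\mathrm{Ext}(v,\sigma)$ with a $b$-bit input $v$, a seed $\sigma$ of $O(\log b+\log(1/\delta))$ bits and at least $k/2$ output bits. If $v$ has min-entropy at least $k$ and $\sigma$ is independent and uniform, the output is within total variation distance $\delta$ of uniform.

Take $q=n^3$, $h=n$ and $m=2c$, so that $h^m=Q^2$. In characteristic two, $p$ can be found deterministically in polynomial time (Shoup, 1990). Identify $u\in\mathbb F_2^n$ with $f_u(X)=\sum_iu_iX^{i-1}$, and write $\Gamma(f_u,\alpha)=(\alpha,E_\alpha(u))$. Since $h$ is a power of two, $E_\alpha$ is $\mathbb F_2$-linear. It takes values in $\mathbb F_q^{2c}\cong\mathcal Y$.

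Take the extractor with $b=(6c+3)\log_2n$, $k=2\log_2Q$ and $\delta=\eta/4$, and keep $\log_2Q$ of its output bits. For large $n$ it has at most $n$ seeds. For $j=(\alpha,\sigma)$, set
$$E_j=E_\alpha,\qquad G_j(y)=\mathrm{Ext}\big((\alpha,y),\sigma\big).$$
There are at most $n^4$ indices $j$.

Fix $B$ with $|B|\ge\eta Q$, and let
$$\mathcal Z=\{v:\mathbb P_\sigma(\mathrm{Ext}(v,\sigma)\in B)<3\eta/4\}.$$
Then $|\mathcal Z|<Q^2$, since otherwise the uniform distribution on $\mathcal Z$ would contradict extraction.

If $\mathbb P_j(h_j(u)\in B)<\eta/2$, then $\Gamma(f_u,\alpha)$ lies outside $\mathcal Z$ for fewer than $2q/3$ values of $\alpha$. A set of $Q^2$ such vectors would therefore produce fewer than $Q^2(1+2q/3)$ values of $\Gamma$. Expansion requires at least $Q^2(q-2cn^2)$ values, which is a contradiction for large $n$. ∎

## B Proof of Lemma 6

Fix $\theta\in\Theta$. Since $\beta^2=N/K\le1$, we have
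$$\frac{K\tau^2}{N}=\frac1{32L},\qquad \tau\sqrt{2L}=\frac\beta4,\qquad \tau^2\sqrt{2KL}=\frac{\tau\sqrt N}4 .\tag{4}$$

Consider a *reduced* algorithm that samples $\theta_k$ from the same Gaussian posterior, selects DRAW if $\bar\theta_k>0$, and otherwise selects STOP. By Lemma 4, it almost surely agrees with PSRL for as long as every sample lies in $\Theta$.

Generate the outcomes of DRAW in advance. Its $i$th use visits a uniform state $\ell_i$ and returns $\theta_{\ell_i}+\zeta_i$, with $\zeta_i$ standard Gaussian. After $m\le K$ uses, let $n_\ell$ be the number of visits to $\ell$. The posterior of $\theta_\ell$ is Gaussian with variance $v_\ell$ and mean $f(n_\ell)\theta_\ell+e_\ell$, where
$$v_\ell=\frac{\tau^2}{1+n_\ell\tau^2},\qquad f(x)=\frac{x\tau^2}{1+x\tau^2},\qquad e_\ell=v_\ell\sum_{i\le m:\,\ell_i=\ell}\zeta_i .$$
Put
$$X_m=\sum_\ell f(n_\ell)\theta_\ell,\qquad Z_m=\sum_\ell e_\ell,\qquad s_m^2=\sum_\ell v_\ell .$$
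The reduced algorithm selects DRAW with probability $\Phi((X_m+Z_m)/s_m)$, where $\Phi$ is the standard normal distribution function.

**A good event.** Consider the following conditions, for all $\ell$ and all $m\le K$.

1. $n_\ell\le LK/N$.
2. $|e_\ell|\le\beta/4$.
3. $|X_m-\mathbb EX_m|\le\tau\sqrt N/4$ and $|Z_m|\le\tau\sqrt N/4$.
4. Each of the $NK$ standard Gaussians used to form the posterior samples has absolute value at most $\sqrt{2L}$.

By the Chernoff bound, condition 1 fails with probability at most $N2^{-L}$.

Given the sequence $(\ell_i)$, the variables $e_\ell$ and $Z_m$ are centered Gaussians with variances at most $\tau^2$ and $K\tau^4$. Changing one $\ell_i$ changes $X_m$ by at most $2\tau^2$. So by (4), Gaussian tail bounds and McDiarmid's inequality, each inequality in conditions 2–4 fails with probability at most $2e^{-L}$. Since $N\le K$, all four conditions hold together with probability at least $1-1/K$.

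Under conditions 1, 2 and 4, every sampled coordinate has absolute value at most $\beta/32+\beta/4+\beta/4<\beta$. The two algorithms then agree. The complement of the good event contributes at most $3$ to the expected regret of PSRL. It remains to bound the expected regret of the reduced algorithm given any sequence $(\ell_i,\zeta_i)$ that satisfies conditions 1–3. This conditioning does not affect the Gaussians used for sampling.

**The posterior moves in the right direction.** By symmetry, $\mathbb EX_m=N\bar\theta\,\mathbb Ef(n_1)$. We have $f(x)\ge x\tau^2-x^2\tau^4$ and $\mathbb En_1^2\le(m/N)(2K/N)$. With (4), these give
$$\mathbb Ef(n_1)\ge\frac{m\tau^2}{2N}.$$
Also $s_m^2\le N\tau^2$, while Jensen's inequality gives $s_m^2\ge N\tau^2/(1+m\tau^2/N)\ge N\tau^2/2$.

If $\bar\theta=0$, the reduced algorithm has no regret. Otherwise condition 3 implies
$$\operatorname{sign}(\bar\theta)\,\frac{X_m+Z_m}{s_m}\ge\omega m-1,\qquad \omega=\frac{\tau|\bar\theta|}{2\sqrt N}.$$
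So after $m$ uses of DRAW, each episode selects the wrong option with probability at most $\Phi(1-\omega m)$.

**Counting mistakes.** If $\bar\theta>0$, the expected number of times STOP is selected is at most
$$\sum_{m\ge0}\frac{\Phi(1-\omega m)}{\Phi(-1)}=O(1+1/\omega).$$
If $\bar\theta<0$, then once $m\ge(1+\sqrt{2\log K})/\omega$, each episode selects DRAW with probability at most $1/K$. The expected number of times DRAW is selected is therefore $O(1+\sqrt{\log K}/\omega)$.

Each mistake costs $|\bar\theta|\le1$, and $|\bar\theta|/\omega=2\sqrt N/\tau=2\sqrt{32LK}$. In both cases the expected regret is $O(\sqrt K\log K)$. ∎

## C Proof of Theorem 1, part 4

**Unsatisfiable formulas.** Consider the two vectors $\theta^\pm=\pm\mathbf 1/(2\sqrt K)$. Each episode observes at most one unknown reward. So the laws of a full run have relative entropy at most $1/2$, and total variation distance at most $1/2$.

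Both vectors satisfy $\bar\theta\le\beta/8$, so Lemma 4 applies. Under $\theta^+$, every episode that does not select DRAW costs at least $1/(2\sqrt K)$. Under $\theta^-$, every episode that selects DRAW costs this amount. Consider the event that DRAW is selected at least $K/2$ times. Comparing its probability under the two laws shows that the two expected regrets sum to at least $\sqrt K/8$.

The minimax regret is thus at least $\sqrt K/16$. By Lemma 6, PSRL is within a factor $O(\log K)$ of it.

**Satisfiable formulas.** Let $\theta=-\beta\mathbf 1$. By Lemma 1(a) and (1), every policy that does not select STOP has regret at least $g$ under $\theta$. Given any algorithm, take $\theta'$ from Lemma 7. Under $\theta'$, STOP has regret at least $g$.

Consider the event that STOP is selected in at least half of the first $K_0$ episodes. The same comparison shows that the two expected regrets sum to at least $\frac78\cdot\frac{gK_0}2$. So the minimax regret is at least
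$$gK_0/5=\gamma^2\beta K/2560 .$$
Every algorithm, including PSRL, has regret at most $3\beta K$. The ratio is at most $7680\,N^{2\xi}$.

In both cases the ratio is at most $S^\epsilon$ for large $n$. ∎
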